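# Trading memory for fuel in Kelly's horse race model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Kelly gambler whose bets are set by a physical sensor, namely a finite Markov network with mass-action rates. The rates at which the $M$ horses win are known only to within a factor $e$. We ask how many states the sensor needs for its stationary growth rate to be always within $\epsilon^2$ of Kelly's, for fixed $M$ and small $\epsilon$. At thermodynamic equilibrium the answer is of order $\epsilon^{-M}$. Out of equilibrium, let $\mathcal F k_BT$ be the largest work supplied along a self-avoiding path of the network. We prove that the number of states is at least of order $\epsilon^{-M}e^{-\mathcal F/3}/(1+\mathcal F)$. For $M\ge3$ and $\mathcal F\le\frac32\log(1/\epsilon)$, we build a sensor with one driven reaction that meets this bound within a factor of order $(1+\mathcal F)^{3/2}$. In this range, to leading order, every $3k_BT$ of drive divides the number of states by $e$. With two horses, driving gains at most a constant factor. No limit is placed on the relaxation time of the sensor.

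## 1. Introduction

Kelly showed that a gambler who knows the winning probabilities of a horse race maximizes the growth of the capital by betting in proportion to them [1]. Any other choice lowers the growth rate by a Kullback–Leibler divergence. The same calculation describes a population that spreads its offspring over several phenotypes in an uncertain environment, and it converts errors of inference into losses of fitness [2, 3].

Despons, Peliti and Lacoste [4] used this model to ask what an organism pays for sensing its environment. Their gambler learns the probabilities of $M$ horses by Laplace's rule, and has a regret of about $\frac{M-1}{2}\log t$ after $t$ races. This gambler keeps unbounded counts and updates them for free. As these authors point out, a real sensor must also be built and maintained. It has finitely many states and a limited source of free energy.

Both resources have been studied. The theory of inference with finite memory goes back to Hellman and Cover [5]. Leighton and Rivest [6] proved that estimating the bias of a coin with mean square error $\epsilon^2$ takes of order $\epsilon^{-2}$ states. Later results are surveyed in [7], and streaming estimators of a vector are treated in [8]. These works impose no thermodynamic constraint.

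On the physical side, dissipation is known to improve discrimination [9] and the measurement of a single concentration [10–12]. It also allows responses that are sharper than equilibrium permits [13], within a limit set by the size of the network [14]. Related limits on the classification of several inputs appear in [15]. We know of no result that determines the accuracy of a sensor of several signals as a joint function of its size and its drive.

Here we obtain such a result for stationary sensors. We first find the number of states needed at equilibrium, up to a constant factor. We then bound the saving that a given drive can bring in any mass-action network. For three or more horses, and for drives up to an explicit threshold, we build a sensor that attains the exponential rate of this bound. The resulting exchange rate between fuel and memory does not depend on $M$. The effect is absent for two horses, so it cannot be seen in the one-parameter problem.

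## 2. Definition of the model

There are $M\ge2$ horses, with a positive and normalized inverse-odds vector $\mathbf r$. A gambler who bets the fractions $\mathbf b$ of the capital sees it multiplied by $b_x/r_x$ when horse $x$ wins. With winning probabilities $\mathbf p$, the growth rate per race is $D_{\rm KL}(\mathbf p\|\mathbf r)-D_{\rm KL}(\mathbf p\|\mathbf b)$.

We let the victories of the horses form independent Poisson processes with constant rates $c_1,\dots,c_M$, so that $p_x=c_x/\sum_yc_y$. For a cell, $c_x$ would be the concentration of a ligand. All that is known in advance is that

$$|\log(c_x/r_x)|\le a\qquad\text{for all }x,\tag{1}$$

where $a\in(0,1]$ measures the accuracy of the odds. The abstract refers to $a=1$.

A *sensor* is a connected network of $K$ states. Each reaction joins two distinct states and consists of a transition $e$ and its reverse $\bar e$. Several reactions may join the same two states. The transition $e$ has a trigger $x(e)\in\{0,1,\dots,M\}$ and occurs at the rate $\kappa_ec_{x(e)}$, where $\kappa_e>0$ and $c_0=1$. Thus a transition is either spontaneous, or is made with probability $\kappa_e$ when its horse wins. The constants can always be made small enough for this reading, because a common rescaling does not change the stationary distribution $\pi_{\mathbf c}$.

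In state $s$ the gambler bets $\mathbf b_s$. In the long run, the state just before a race has distribution $\pi_{\mathbf c}$ and is independent of the winner. We call the largest loss of growth rate with respect to Kelly's strategy the *cost* of the sensor:

$$\mathcal L=\sup_{\mathbf c}\sum_s\pi_{\mathbf c}(s)\,D_{\rm KL}(\mathbf p\|\mathbf b_s).\tag{2}$$

The supremum is over the environments (1).

We measure energies in units of $k_BT$. Each state has an energy $E_s$ and a load $\mathbf n_s\in\mathbb Z^M$, which counts the bound ligands relative to a reference state. A reaction changes each component of the load by at most one. The grand potential of the state is $G_s=E_s-\sum_xn_{s,x}\log c_x$. By local detailed balance, the work supplied in a transition $e$ from $s$ to $s'$ is

$$w_e=\log\frac{\kappa_e\,c_{x(e)}}{\kappa_{\bar e}\,c_{x(\bar e)}}+G_{s'}-G_s.\tag{3}$$

The sensor has *drive at most* $\mathcal F$ if

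$$\sum_{e\in\gamma}w_e\le\mathcal F\tag{4}$$

for every self-avoiding path $\gamma$ and every environment (1). The work may come from a fuel or from the signals themselves, and it may be spread over any number of reactions. If only one reaction is driven, the drive is the free energy that its fuel releases. Zero drive means that every reaction obeys detailed balance in every environment, with $\pi_{\mathbf c}(s)\propto e^{-G_s}$.

## 3. The cost of sensing

Let $K^\star(\epsilon,\mathcal F)$ be the smallest number of states of a sensor with cost at most $\epsilon^2$ and drive at most $\mathcal F$.

**Theorem.** *There is a constant $C$, depending only on $M$ and $\mathbf r$, such that the following holds for all $0<a\le1$ and $0<\epsilon\le a/C$.*

*(i) For every $\mathcal F\ge0$,*

$$K^\star(\epsilon,\mathcal F)\ \ge\ \frac1C\max\left\{\frac a{\epsilon^2},\ \ \frac{a^{M-1}}{\epsilon^{M-1}},\ \ \frac{a^{M-1}}{\epsilon^{M}}\,\frac{e^{-\mathcal F/3}}{1+\mathcal F}\right\}.\tag{5}$$

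*(ii) If $\mathcal F=0$, or if $M\ge3$ and $0\le\mathcal F\le\frac32\log(a/\epsilon)$, then*

$$K^\star(\epsilon,\mathcal F)\ \le\ C\,\frac{a^{M-1}}{\epsilon^{M}}\,e^{-\mathcal F/3}\sqrt{1+\mathcal F}.\tag{6}$$

*The bound (6) is achieved with at most one driven reaction and no spontaneous transition.*

The first term of (5) is the bound of Leighton and Rivest [6], and the second counts the distinct bets that are needed. The third term and the construction behind (6) are the new results. Since this construction only moves when a race is run, it also applies to the discrete-time races of [4].

For two horses, $K^\star$ is of order $a/\epsilon^2$ whatever the drive. For $M\ge3$, in the range of (ii),

$$\log K^\star(\epsilon,\mathcal F)=\log K^\star(\epsilon,0)-\frac{\mathcal F}3+O\big(\log(2+\mathcal F)\big).\tag{7}$$

At the end of this range, for fixed $a$, the number of states has fallen from $\epsilon^{-M}$ to $\epsilon^{-M+1/2}$, up to logarithmic factors.

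The rest of this section explains the mechanisms. Part (i) is proved in Appendices A–D and part (ii) in Appendix E.

### 3.1. Sensors at equilibrium

Set $d=M-1$, and describe $\mathbf p=\mathbf p(\theta)$ by the coordinates

$$\theta_x=\log\frac{c_x/r_x}{c_M/r_M},\qquad x=1,\dots,d.\tag{8}$$

When the reactions exchange one ligand for another, the Boltzmann weight of a state has the form

$$W_s(\theta)=e^{-G_s}=\exp(\alpha_s+v_s\cdot\theta),\tag{9}$$

where $v_s\in\mathbb Z^d$ consists of the first $d$ components of the load.

Take a grid of mesh $\epsilon$. To each grid point $y$ assign a state that bets $\mathbf p(y)$ and has $v=y/\epsilon^2$. For suitable energies, its probability is proportional to $\exp(-|\theta-y|^2/2\epsilon^2)$, so the cost is of order $\epsilon^2$. There are about $(a/\epsilon)^d$ such states. However, the loads of neighbouring states differ by $1/\epsilon$, and a reaction changes the load by one. Each bet therefore comes with about $1/\epsilon$ intermediate states, which gives the total $a^d/\epsilon^{d+1}$.

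### 3.2. Driven sensors

To shorten these connections, we make the Boltzmann distribution $L$ times wider along $\theta_1$. We colour the grid periodically along this coordinate, with about $L$ colours, and give each colour a separate network. Consecutive states of one colour are now $L$ grid steps apart, and their loads differ by only $1/(L\epsilon)$. This saves a factor of about $L$.

The Boltzmann weights no longer select the right colour, so we select it kinetically. A driven reaction feeds each network through gates. A gate is a chain of reactions whose barrier is low only when $\theta_1$ lies in a window of width $\epsilon$. The gates do not depend on $\theta_2,\dots,\theta_d$, so one set of them is shared by all values of these coordinates. With two horses there is nothing to share, and the gates alone are as large as the equilibrium sensor.

The drive suppresses wrong colours by a factor $e^{-\mathcal F}$. About $L$ wrong states compete with the right one, and each causes a loss of order $(L\epsilon)^2$. Their contribution to the cost is thus of order

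$$e^{-\mathcal F}\cdot L\cdot L^2\epsilon^2,\tag{10}$$

which allows $L=e^{\mathcal F/3}$. The same balance governs the staircase mechanism of differential privacy [16].

### 3.3. Optimality of the strategy

The lower bound must hold for networks of any shape. We start from the known fact that stationary probability ratios differ from Boltzmann ratios by at most $e^{\mathcal F}$ [17, 18] (Appendix A). Because Boltzmann probabilities are log-concave in $\theta$, the estimate (10) can be turned into a constraint. States with similar loads are mostly used within a single ball of environments, of radius $\rho$ of order $(1+\mathcal F)e^{\mathcal F/3}\epsilon$ (Appendix B).

This does not yet bound the number of states. In a driven network, the relative occupation of two adjacent states can be controlled from far away. We therefore follow the trajectory backwards from the current state, and record the first $m$ distinct states that it meets. We show that the total weight of such short histories is stable under changes of $\theta$ of order $1/m$, however large the network is (Appendix C). For $m$ of order $1/\rho$, a state can then lead reliably to only a bounded number of distinguishable bets. Since each bet needs about $m$ such states, $K$ is at least of order $(a/\epsilon)^d/\rho$ (Appendix D).

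## 4. Prior information and scope of the result

### 4.1. The information contained in the odds

For the Bayesian gambler of [4], using the odds as a prior only changes the initial losses. For a finite sensor the benefit is permanent, because states that would cover implausible environments can be used to refine the others. By the theorem, the best equilibrium sensor with $K\gg1/a$ states has a cost of order

$$\left(a^{M-1}/K\right)^{2/M}.\tag{11}$$

Accurate odds also leave less to be won, since the largest Kelly growth rate allowed by (1) is of order $a^2$. Keeping the cost below a small fixed fraction of this value takes of order $1/a$ states, for any $M$ and any drive. Fuel brings a large saving only when the sensor must be much more accurate than the bookmaker.

### 4.2. Limitations

The theorem concerns the stationary regime. The lower bound applies to fast and slow sensors alike, but our construction sends its current through states of very small weight, and we make no claim about its learning time. Likewise, the drive is a thermodynamic force and not a rate of dissipation.

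The bounds (5) and (6) differ by a factor of order $(1+\mathcal F)^{3/2}$. The law (7) cannot continue much beyond $\mathcal F=3\log(a/\epsilon)$, because of the second term in (5). We have proved it on the first half of this interval, and the second half remains open.

Finally, (1) leaves the total rate $\sum_xc_x$ uncertain, and the proof of the lower bound uses this. The assumption is immaterial for sensors with a constant total load and no spontaneous transition. For other sensors, we have not treated the case where the total rate is known exactly.

## 5. Conclusion

We have replaced the ideal learner in Kelly's model by a finite reaction network, and related its stationary loss of growth rate to its size and its drive. At equilibrium, a loss $\epsilon^2$ requires of order $\epsilon^{-M}$ states, a factor $1/\epsilon$ more than is needed to list the bets. With three or more horses, and for drives up to $\frac32\log(a/\epsilon)$, fuel reduces this excess at the leading rate of a factor $e$ for every $3k_BT$. One driven reaction attains this rate, and spreading the drive over many reactions cannot improve it.

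In the biological reading of the model, dissipation allows one measuring device to be shared among many responses. The next question is how much of this advantage survives when the environment changes, so that the sensor must also relax within a prescribed time.

## Appendix A. Bounds from spanning trees

In Appendices A–D we fix a sensor with cost at most $\epsilon^2$ and drive at most $\mathcal F$. We only use the environments

$$c_M=r_M,\qquad c_x=r_xe^{\theta_x}\ \ (x\le d),\qquad\theta\in\Theta=[-a,a]^d,$$

and we write $\pi_\theta$ for the stationary distribution. On this set, (9) holds for every sensor. The norm $|\cdot|$ is Euclidean.

Let $\hat\theta_s\in\Theta$ minimize $\|\mathbf p(\hat\theta_s)-\mathbf b_s\|_1$. Then $\|\mathbf p(\hat\theta_s)-\mathbf p(\theta)\|_1\le2\|\mathbf b_s-\mathbf p(\theta)\|_1$ for all $\theta\in\Theta$. The map $\theta\mapsto\mathbf p(\theta)$ has a Lipschitz inverse on $[-1,1]^d$. Pinsker's inequality therefore gives

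$$\sum_s\pi_\theta(s)\,|\hat\theta_s-\theta|^2\le\eta^2\qquad(\theta\in\Theta),\tag{A.1}$$

where $\eta=C_1\epsilon$ and $C_1$ depends only on $M$ and $\mathbf r$. Taking $C\ge2C_1$ in the theorem, we have $\eta\le a/2$.

The Markov chain tree theorem [6, 19] states that $\pi_\theta(s)$ is proportional to a sum over the spanning trees of the network. Each tree contributes the product of its rates when it is oriented towards the root $s$.

Moving the root from $s$ to $s'$ reverses the path $\gamma$ from $s$ to $s'$ in the tree. By (3), this multiplies the contribution by $\exp(\sum_{e\in\gamma}w_e)\,W_{s'}/W_s$. Using (4) and summing over trees, we recover the bound of [17, 18]:

$$\pi_\theta(s')\,W_s\le e^{\mathcal F}\,\pi_\theta(s)\,W_{s'}.\tag{A.2}$$

Summing over $s$, with $Z=\sum_sW_s$, gives

$$\pi_\theta(s')\le e^{\mathcal F}\,W_{s'}/Z.\tag{A.3}$$

We next recall the argument of [6]. On the line $\theta=(u,0,\dots,0)$, a rooted tree has a weight proportional to $e^{uT}$, where $T\in[0,K]$ counts its transitions with trigger 1. Draw a rooted tree according to these weights, and call its root $S$. Then $S$ has distribution $\pi_\theta$. Since $\frac{d}{du}\mathbb E T=\operatorname{Var}T$, we have $\int_{-a}^a\operatorname{Var}T\,du\le K$.

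By (A.1), the function $f(u)=\mathbb E\,\hat\theta_{S,1}$ satisfies $|f(u)-u|\le\eta$ and

$$f'(u)=\operatorname{Cov}(\hat\theta_{S,1},T)\le\eta\sqrt{\operatorname{Var}T}.$$

Hence $a\le f(a)-f(-a)\le\eta\sqrt{2aK}$.

Also, by (A.1), every $\theta\in\Theta$ lies within $\eta$ of some $\hat\theta_s$. These two observations give

$$K\ge\frac a{2\eta^2}\ge\frac1\eta,\qquad K\ge\left(\frac a\eta\right)^d,\tag{A.4}$$

which are the first two terms of (5).

## Appendix B. Localization of states with similar loads

Set

$$\delta=\frac1{500},\qquad R_1=\frac\eta{\sqrt\delta},\qquad R_2=e^{\mathcal F/3}R_1,\qquad\ell=\frac{2^{d+4}R_2}\delta,\qquad\rho=A(1+\mathcal F)\,\ell,$$

where $A\ge1$ is a constant depending only on $d$, fixed below. Tile $\mathbb R^d$ by half-open cubes of diameter $1/(2\ell)$. A *block* is the set of states whose vectors $v_s$ lie in one cube. We write $Q(s)$ for the block of $s$.

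**Lemma 1.** *One can assign a point $z_Q\in\Theta$ to each block so that the sets*

$$\mathcal N_\theta=\{s:\ |\hat\theta_s-\theta|\le R_1\ \text{ and }\ |z_{Q(s)}-\theta|\le\rho\}$$

*satisfy $\pi_\theta(\mathcal N_\theta)\ge39/40$ on at least half of the volume of $\Theta$.*

*Proof.* **Two facts about log-concave functions.** Let $u$ be positive, continuous and log-concave on $\Theta$. All integrals are restricted to $\Theta$.

First, suppose that $u(\theta)\le u(z)\,e^{1-|\theta-z|/(2\ell)}$ for some $z\in\Theta$ and all $\theta$. For $|\theta-z|>\rho$,

$$u\Big(\frac{\theta+z}2\Big)\ge\sqrt{u(\theta)u(z)}\ge u(\theta)\,e^{\rho/(4\ell)-1/2}.$$

A change of variables gives

$$\int_{|\theta-z|>\rho}u\ \le\ 2^d\,e^{1/2-\rho/(4\ell)}\int u.\tag{B.1}$$

Second, choose a maximizer $z$ of $u$. Call $u$ *narrow* if $u(\theta)\le u(z)\,e^{1-|\theta-z|/\ell}$ for all $\theta$, and *wide* otherwise. A point violating this inequality is at distance more than $\ell$ from $z$. By log-concavity, a wide function is therefore at least $u(z)/e$ on a segment of length $\ell$.

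Given a ball $B$ of radius $R$, take at least $\ell/(2R)$ points $z_k$ on this segment, spaced by $2R$. The sets $\frac12\big((B\cap\Theta)+z_k\big)$ lie in $\Theta$ and are disjoint up to null sets. Moreover $u(\frac{\theta+z_k}2)\ge u(\theta)/\sqrt e$. Thus every wide function satisfies

$$\int_Bu\ \le\ 2^{d+2}\,\frac R\ell\int u.\tag{B.2}$$

**Removing blocks.** Put $H=\mathcal F+\log(1/\delta)$. For a union $\mathcal S$ of blocks and $s\in\mathcal S$, define

$$u_s^{\mathcal S}=\frac{W_s}{D_{\mathcal S}},\qquad D_{\mathcal S}=\sum_{s'\in\mathcal S}W_{s'}+e^{-H}Z.$$

These functions are log-concave, because $D_{\mathcal S}$ is a sum of exponentials of affine functions.

Start with $\mathcal S$ equal to the set of all states. As long as some $s\in\mathcal S$ has a narrow $u_s^{\mathcal S}$, do the following. Let $Q=Q(s)$, and let $z_Q$ be the chosen maximizer of $u_s^{\mathcal S}$. Record $u_{s'}=u_{s'}^{\mathcal S}$ for every $s'\in Q$. Then remove $Q$ from $\mathcal S$. For blocks that are never removed, choose $z_Q$ arbitrarily.

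From now on, $\theta$ is uniform in $\Theta$ and the state $S$ is drawn from $\pi_\theta$.

**Removed states.** In the step above, $|v_{s'}-v_s|\le1/(2\ell)$. Hence

$$\frac{u_{s'}(\theta)}{u_{s'}(z_Q)}=e^{(v_{s'}-v_s)\cdot(\theta-z_Q)}\,\frac{u_s(\theta)}{u_s(z_Q)}\le e^{1-|\theta-z_Q|/(2\ell)},$$

so (B.1) applies to $u_{s'}$.

Let $D_0,D_1,\dots$ be the successive denominators. At every $\theta$,

$$\sum_{s'\text{ removed}}u_{s'}=\sum_k\frac{D_{k-1}-D_k}{D_{k-1}}\le\sum_k\log\frac{D_{k-1}}{D_k}\le\log(1+e^H)\le H+1.$$

Since $D_k\le2Z$, (A.3) gives $\pi_\theta(s')\le2e^{\mathcal F}u_{s'}(\theta)$. The probability that $S$ was removed and that $|z_{Q(S)}-\theta|>\rho$ is therefore at most

$$2^{d+1}(H+1)\,e^{\mathcal F+1/2-A(1+\mathcal F)/4}.$$

We fix $A$ so that this is at most $\delta$ for all $\mathcal F\ge0$.

**Remaining states.** Let $\mathcal S$ now be the final set, and write $u_s=u_s^{\mathcal S}$ for $s\in\mathcal S$. These functions are wide and their sum is at most one. Put

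$$U_R(\theta)=\sum_{s\in\mathcal S:\ |\hat\theta_s-\theta|\le R}u_s(\theta).$$

By (B.2), the mean of $U_R$ is at most $\delta R/(4R_2)$. By Markov's inequality, with probability at least $1-2\delta$,

$$U_{R_1}(\theta)\le\tfrac14e^{-\mathcal F/3}\qquad\text{and}\qquad U_{R_2}(\theta)\le\tfrac14.$$

Fix such a $\theta$. If $\sum_{s\in\mathcal S}W_s<e^{-H}Z$, then $\pi_\theta(\mathcal S)\le\delta$ by (A.3). Otherwise $\sum_{s\in\mathcal S}u_s\ge\frac12$. In that case let $X$ be the set of $s\in\mathcal S$ with $|\hat\theta_s-\theta|\le R_1$, and let $Y$ be the set of those with $|\hat\theta_s-\theta|>R_2$. Then $\sum_Yu_s\ge\frac14$, and (A.1) gives $\pi_\theta(Y)\le\delta e^{-2\mathcal F/3}$. Summing (A.2) over $s'\in X$ and $s\in Y$, we obtain

$$\pi_\theta(X)\le e^{\mathcal F}\,\frac{\sum_Xu_s}{\sum_Yu_s}\,\pi_\theta(Y)\le e^{\mathcal F}\cdot e^{-\mathcal F/3}\cdot\delta e^{-2\mathcal F/3}=\delta.$$

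By (A.1), the states with $|\hat\theta_s-\theta|>R_1$ have probability at most $\delta$. So $\pi_\theta(\mathcal S)\le2\delta$ in both cases, and $\mathbb P(S\in\mathcal S)\le4\delta$.

Adding up, $\mathbb P(S\notin\mathcal N_\theta)\le\delta+4\delta+\delta<1/80$. Markov's inequality completes the proof. ∎

## Appendix C. Stability of short histories

Let $q(s,s')$ be the total rate from $s$ to $s'$, and put $q(s)=\sum_{s'}q(s,s')$. Along any unit direction of $\theta$, the logarithmic derivative of a nonzero rate is at most one in absolute value.

A *history* from $i$ to $s$ is a walk $\omega=(s_0,\dots,s_n)$ with $n\ge0$, $s_0=i$ and $s_n=s$, which never returns to $i$. Its *range* $|\omega|$ is the number of distinct states among $s_1,\dots,s_n$. Its weight is

$$\mu(\omega)=\prod_{l=1}^n\frac{q(s_{l-1},s_l)}{q(s_l)}.$$

Let $\mu_k^\theta(i,s)$ be the total weight of the histories from $i$ to $s$ with range $k$. For $\beta\ge0$, define

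$$\Phi_\beta^\theta(i,s)=\sum_ke^{-\beta k}\mu_k^\theta(i,s).$$

A set in place of $s$ denotes a sum over that set.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$, all $0\le k<K$ and all $\beta\geq 0$,*

$$\sum_i\pi_\theta(i)\,\mu_k^\theta(i,s)=\pi_\theta(s),\qquad\pi_\theta(i)\sum_{k',s}\mu_{k'}^\theta(i,s)=1,\tag{C.1}$$

$$\Phi_\beta^\theta(i,s)\ \ge\ \Phi^{\theta'}_{\beta+3|\theta-\theta'|}(i,s).\tag{C.2}$$

The proof of (C.2) uses the fact that each state contributes a bounded amount to a response, as in the support bound of Owen and Horowitz [14]. Deleting states at random, as in percolation theory, lets us count only the states that are visited.

*Proof.* The reversed jump chain has transition probabilities

$$P^*(s,s')=\frac{\pi_\theta(s')\,q(s',s)}{\pi_\theta(s)\,q(s)},$$

and it is irreducible. For a history from $i$ to $s$,

$$\pi_\theta(i)\,\mu(\omega)=\pi_\theta(s)\prod_lP^*(s_l,s_{l-1}).$$

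Start the reversed chain from $\pi_\theta$. Then $\pi_\theta(i)\mu_k^\theta(i,s)$ is the probability that it starts at $s$ and that $i$ is the $(k+1)$-th distinct state it visits. Every state is eventually visited, which gives (C.1).

For $s=i$ the only history is the trivial one, and (C.2) is an equality. Let $s\ne i$. For a set $U$ of states not containing $i$, let $\Phi_U$ be the total weight of the histories from $i$ to $s$ with $s_1,\dots,s_n\in U$. This is a finite, smooth function of the rates. We bound its derivative by varying the rates out of one state at a time.

The rates out of $i$ enter only through the first factor $q(i,s_1)$. Their contribution is at most $\Phi_U$ in absolute value.

The rates out of $j\in U$ affect only the histories that visit $j$. Cut these at their first arrival at $j$. Their total weight is then a factor independent of these rates, multiplied by the mean time $T_j$ that the process started at $j$ spends in $s$ before leaving $U$. Conditioning on the first jump gives

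$$T_j=\frac{\mathbf 1_{j=s}+\sum_{j'}q(j,j')\,\tau_{j'}}{\sum_{j'}q(j,j')\,h_{j'}}.$$

Here $\tau_{j'}$ is the mean time spent in $s$, starting from $j'$, before reaching $j$ or leaving $U$. Similarly $h_{j'}$ is the probability of leaving $U$ before reaching $j$. Both are nonnegative and independent of the rates out of $j$, and the denominator is positive by irreducibility. The contribution of $j$ is thus at most twice the weight of the histories that visit $j$.

Summing these contributions, along any unit direction,

$$|\partial_\theta\Phi_U|\le\sum_{\omega\text{ in }U}(2|\omega|+1)\,\mu(\omega)\le3\sum_{\omega\text{ in }U}|\omega|\,\mu(\omega).$$

Now put each state other than $i$ in $U$ independently with probability $e^{-\beta}$. A history lies in $U$ with probability $e^{-\beta|\omega|}$, so $\mathbb E\,\Phi_U=\Phi^\theta_\beta(i,s)$. Averaging the last inequality yields

$$|\partial_\theta\Phi|\le-3\,\partial_\beta\Phi.$$

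Therefore $\Phi$ is nondecreasing along the segment from $(\theta',\beta+3|\theta-\theta'|)$ to $(\theta,\beta)$. ∎

## Appendix D. Proof of the lower bound

The radius $\rho$ is a constant multiple of $(1+\mathcal F)e^{\mathcal F/3}\epsilon$. It remains to show that $K$ is at least a constant multiple of $(a/\eta)^d/\rho$. If $\rho>1/6$, this follows from (A.4). Otherwise set $m=\lfloor1/(6\rho)\rfloor$. Then $m\ge1/(12\rho)$, and $m\le1/\eta\le K$ by (A.4).

Say that a state $i$ *serves* $\theta$ if

$$\sum_{k<m}\mu_k^\theta(i,\mathcal N_\theta)\ >\ e^2\,\Phi_{1/m}^\theta(i,\mathcal N_\theta^c).\tag{D.1}$$

**Many states serve a typical environment.** Suppose that $\pi_\theta(\mathcal N_\theta)\ge39/40$. Multiply the difference of the two sides of (D.1) by $\pi_\theta(i)$, and sum over $i$. By the first identity in (C.1), and since $\sum_{k\ge0}e^{-k/m}\le2m$, the sum is at least

$$\frac{39}{40}\,m-\frac{2e^2}{40}\,m>\frac m2.$$

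By the second identity, each term is at most one. So more than $m/2$ states serve $\theta$.

**A state serves few environments.** Suppose that $i$ serves $\theta$ and $\theta'$, with $|\theta-\theta'|\le2\rho$. Then $3|\theta-\theta'|\le1/m$. Let $X$ and $X'$ be the left sides of (D.1) at these two points. If $\mathcal N_\theta$ and $\mathcal N_{\theta'}$ were disjoint, (C.2) would give

$$X>e^2\,\Phi_{1/m}^\theta(i,\mathcal N_{\theta'})\ge e^2\,\Phi_{2/m}^{\theta'}(i,\mathcal N_{\theta'})\ge X'.$$

By symmetry we would also have $X'>X$, which is impossible. The two sets therefore intersect, and $|\theta-\theta'|\le2R_1$. Thus, inside any ball of radius $\rho$, the environments served by $i$ have volume at most $(2R_1)^d$.

If $i$ serves $\theta$, some history of range less than $m$ leads from $i$ to a state $s\in\mathcal N_\theta$. These states are fewer than $m$ reactions apart, so $\|v_s-v_i\|_\infty\le m\le1/\ell$. For a given $i$, this leaves at most $(4\sqrt d+2)^d$ possible blocks $Q(s)$. Moreover, $\theta$ lies within $\rho$ of $z_{Q(s)}$. The environments served by $i$ thus have total volume at most $(4\sqrt d+2)^d(2R_1)^d$.

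**Double counting.** Integrate over $\Theta$ the number of states that serve $\theta$. By Lemma 1,

$$\frac m2\cdot\frac{(2a)^d}2\ \le\ K\,(4\sqrt d+2)^d\,(2R_1)^d.$$

Since $m\ge1/(12\rho)$ and $R_1=\eta/\sqrt\delta$, this proves part (i). ∎

## Appendix E. Construction of the sensor

In this appendix, constants in $O(\cdot)$ depend only on $d$. Under (1), the coordinates (8) lie in $[-2a,2a]^d$.

Let $N$ be the smallest power of two that is at least $C_2/\epsilon$, where $C_2\ge2$ is fixed at the end. Let $L$ be the largest power of two that is at most $e^{\mathcal F/3}$, and put

$$P=\big\lceil7L\sqrt{1+\log L}\,\big\rceil.$$

The assumptions of (ii) give $L^2\le aN\le N$. In particular, $N/L^2$ is an integer.

**Reactions.** We give a state the load $(v_s,-\sum_xv_{s,x})$, so that (9) holds, with $\alpha_s$ at our disposal. We divide all rates by $c_M$, which does not affect the stationary distribution.

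Two states can be joined when $v_{s'}=v_s$, or when $v_{s'}-v_s$ is the unit vector in a direction $x$. Choose a *conductance* $g$ equal to a positive constant times $e^{v_{s'}\cdot\theta}$. Let the rates be $g/W_s$ from $s$ to $s'$, and $g/W_{s'}$ back. Each rate is either constant or proportional to $e^{\theta_x}$, so it has trigger $M$ or $x$. The work (3) vanishes.

We use the usual electrical analogy [20], with the potentials $V_s=\pi(s)/W_s$, defined up to a common factor. The net current of such a reaction is $g(V_s-V_{s'})$, and stationarity is Kirchhoff's law.

**Trees.** Consider the grid $N^{-1}\mathbb Z^d\cap[-3a,3a]^d$. The colour of a grid point $y$ is $Ny_1$ modulo $P$. Put

$$v(y)=\big(N^2y_1/L^2,\ N^2y_2,\ \dots,\ N^2y_d\big)\in\mathbb Z^d.$$

We form a tree in the lattice $\mathbb Z^d$ as follows. The points $(0,N^2y_2,\dots,N^2y_d)$ form a grid of spacing $N$. Join them by a spanning tree of this grid, each edge being a straight path of $N$ reactions. Through each of these points, draw the lattice segment $|v_1|\le3aN^2/L^2$. The root is the origin. Since $L^2\le aN$, the number of states is

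$$O\big((aN)^{d-1}(N+aN^2/L^2)\big)=O\big((aN)^dN/L^2\big).\tag{E.1}$$

Take a separate copy of this tree for each colour $j$, with arbitrary conductances of the allowed form. For each grid point $y$ of colour $j$, the state at $v(y)$ in copy $j$ is a *betting state*. It bets $\mathbf p(y)$ and has weight

$$W_y=\exp\big(v(y)\cdot(\theta-y/2)\big).$$

All other states of the sensor are *auxiliary* and bet $\mathbf r$.

**Gates.** Add two states $+$ and $-$, with $v=0$. Join each root to $-$ with conductance 1.

For each value $u$ of the first grid coordinate, join $+$ to the root of the corresponding colour by a new path of $4N$ reactions. Along this gate, $v_1$ runs from $0$ to $N$, then to $-N$, then back to $0$, and the other components vanish. A reaction between $v_1=k-1$ and $v_1=k$ has conductance $Ne^{k(\theta_1-u)}$. The resistance of the gate is

$$\frac2N\sum_{k=-N+1}^Ne^{-k(\theta_1-u)}.$$

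This is at most $4e^{N|\theta_1-u|}$. For a lower bound, keep the half of the sum in which the exponents are nonnegative. The inequality of arithmetic and geometric means gives at least $2e^{(N-1)|\theta_1-u|/2}$. Since $N\ge2$, the conductance $g(u)$ of the gate satisfies

$$\tfrac14e^{-N|\theta_1-u|}\le g(u)\le\tfrac12e^{-N|\theta_1-u|/4}.\tag{E.2}$$

Let $g_j$ be the sum of $g(u)$ over the gates of colour $j$.

**The driven reaction.** Join $-$ and $+$ by a reaction with rate $Pe^{\mathcal F}/W_-$ from $-$ to $+$, and rate $P/W_+$ back. Its work is $\pm\mathcal F$. It is the only driven reaction, so the drive is $\mathcal F$.

Normalize $V_-=1$. No current flows in the trees, so the potential has a constant value $V_j$ on tree $j$. Apart from the driven reaction, the conductance between $+$ and $-$ is $g_{\rm eff}=\sum_jg_j/(1+g_j)\le P$. Kirchhoff's law gives

$$V_+=\frac{Pe^{\mathcal F}+g_{\rm eff}}{P+g_{\rm eff}}\ge\frac{e^{\mathcal F}}2,\qquad V_j=\frac{1+g_jV_+}{1+g_j}.\tag{E.3}$$

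All potentials lie in $[1,e^{\mathcal F}]$, and they depend only on the conductances. Keeping these fixed, we take the constants $\alpha_s$ of the auxiliary states so negative that their total probability is at most $N^{-2}$ on the compact set $[-2a,2a]^d$.

**The cost.** Write $\xi=N(y-\theta)$. Conditionally on being in a betting state, the probability of $y$ is proportional to

$$V_j\,e^{-\xi_1^2/(2L^2)}\prod_{x=2}^de^{-\xi_x^2/2},$$

where $j$ is the colour of $y$. The coordinates of $\xi$ are therefore independent. Each ranges over part of a translate of $\mathbb Z$ that contains a point of $[-\frac12,\frac12]$. Hence $\mathbb E\,\xi_x^2=O(1)$ for $x\ge2$.

For the first coordinate, a point with $|\xi_1|\le\frac12$ has $g_j\ge1/7$ by (E.2), and thus $V_j\ge V_+/8$. The normalizing sum is therefore at least $e^{-1/8}V_+/8$.

For any point, summing (E.2) over the gates of its colour gives $g_j\le5e^{-\operatorname{dist}(\xi_1,P\mathbb Z)/4}$. Also $V_j\le1+g_jV_+$. Separating the terms with $|\xi_1|\le P/2$ from the others, we find

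$$\mathbb E\,\xi_1^2=O\Bigg(\frac1{V_+}\sum\xi_1^2e^{-\xi_1^2/(2L^2)}+\sum\xi_1^2e^{-|\xi_1|/4}+\sum_{|\xi_1|>P/2}\xi_1^2e^{-\xi_1^2/(2L^2)}\Bigg).$$

These three terms are $O(L^3e^{-\mathcal F})$, $O(1)$ and $O(L^3e^{-P^2/(16L^2)})$. Each is $O(1)$ by the choice of $L$ and $P$.

The Fisher matrix of the family $\mathbf p(\theta)$ is bounded by the identity, so $D_{\rm KL}(\mathbf p(\theta)\|\mathbf p(y))\le\frac12|\theta-y|^2$. The betting states thus contribute $O(N^{-2})$ to the cost, and so do the auxiliary states. We fix $C_2$ so that the cost is at most $\epsilon^2$.

**The number of states.** By (E.1), the $P$ trees contain

$$O\big((aN)^dN\sqrt{1+\log L}\,/L\big)$$

states. The gates contain $O(aN^2)$ states. This is also $O((aN)^dN/L)$, because either $L=1$, or $d\ge2$ and $L\le aN$. Since $N=O(1/\epsilon)$ and $\frac12e^{\mathcal F/3}<L\le e^{\mathcal F/3}$, we obtain (6). ∎
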